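# Saturation of Adaptive Geometric Multiscale Approximations: Sharp Best-Case Rates on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Geometric Multi-Resolution Analysis (GMRA) approximates $d$-dimensional data by planes fitted on an adaptively chosen partition. Liao and Maggioni bounded its mean squared error by $(\log n/n)^{2\sigma/(2\sigma+d-2)}$ on a model class $\mathcal B_\sigma$, for arbitrary $\sigma>0$. We determine how fast it can converge on a single connected manifold that is not flat, for $d\ge3$ and random trees such as cover trees. We first prove an inequality between the error and the size of an arbitrary subtree, valid on Ahlfors regular topological manifolds. It shows that the classes $\mathcal B_\sigma$ never yield an exponent above $\max\{4/(d+2),3/d\}$. The algorithm itself can do better. On manifolds of regularity $s\in[1,2]$, its best possible exponent is exactly

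$$\gamma(s,d)=\frac{1}{2s+d-2}\max\Big\{s+2,\ \frac{4(2s+d)}{d+4}\Big\}.$$

For $s=2$ the known upper bound is therefore exact on every such manifold, logarithm included. The exponent $\gamma$ decreases with $s$: for $d\ge4$ and $s<2$, an arbitrarily small $\mathcal C^s$ perturbation of a smooth curved graph speeds up the algorithm by a power of $n$.

## 1. Introduction

Let $x_1,\dots,x_n$ be independent samples from a probability measure $\rho$ on a $d$-dimensional set $\mathcal M\subset\mathbb R^D$. GMRA (Allard et al., 2012; Maggioni et al., 2016) organizes $\mathcal M$ into a tree of cells and fits a $d$-dimensional plane to each cell by Principal Component Analysis (PCA). The adaptive version of Liao and Maggioni (2016) selects the cells whose fit changes appreciably under refinement, and keeps them together with their ancestors. For $\rho$ in their class $\mathcal B_\sigma$, its Mean Squared Error (MSE) satisfies

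$$\mathrm{MSE}\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{2\sigma}{2\sigma+d-2}}.\tag{1}$$

The index $\sigma$ is not restricted to the range $(0,2]$ of uniform piecewise linear approximation, and the exponent in (1) tends to $1$ as $\sigma\to\infty$. Two examples illustrate the theory. The S manifold, a smoothly bent sheet, has $\sigma=2$. The Z manifold, a sheet folded along two creases, has $\sigma=3(d-2)/(2(d-3))$. This leaves open whether other manifolds have a larger index, and whether the algorithm can be faster than (1) predicts.

We answer both questions with lower bounds that hold for each fixed manifold, and with examples that attain them.

1. **The two examples are extremal.** No connected non-flat manifold has a larger index than the better of S and Z. The Z manifold is extremal for $d\le6$ and the S manifold for $d\ge6$. No smoothness is assumed.
2. **The algorithm has a different limit.** On a connected non-flat manifold of regularity $s$, the exponent of the MSE is at most $\gamma(s,d)$.
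3. **This limit is attained**, up to logarithms. For $d\ge6$ and every $s<2$, it exceeds every exponent that (1) can provide.

The last statement comes from the ancestors. A tiny bump that is just large enough to be selected forces the refinement of its whole neighborhood, and this can remove more error than the bump adds.

Section 2 states the results. Section 3 proves the bounds for arbitrary subtrees, and Section 4 analyzes the algorithm. Section 5 discusses the hypotheses. Auxiliary results are proved in the appendices.

**Notation.** Throughout, $d\ge3$, and a *plane* is a $d$-dimensional affine subspace. For $x\in\mathcal M$, $B_r(x)$ is the closed Euclidean ball intersected with $\mathcal M$. For a Borel set $A$ and a partition $\Lambda$, set

$$\mathcal E(A)=\min_{L\text{ plane}}\int_A\operatorname{dist}(x,L)^2\,d\rho,\qquad \mathcal E(\Lambda)=\sum_{C\in\Lambda}\mathcal E(C).$$

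The minimum is attained by a PCA plane, which contains the mean of $A$. Refining $\Lambda$ does not increase $\mathcal E(\Lambda)$. A hat denotes the same quantity for the empirical measure $\widehat\rho$. Constants in $\lesssim$, $\gtrsim$, $\asymp$ may depend on $\rho$ and on the parameters $\theta,\kappa$ below, but not on $n$, the scale or the subtree.

## 2. Main results

### 2.1 Manifolds, multiscale partitions and trees

We use the following assumptions.

- **(M1)** $\mathcal M$ is a compact connected topological $d$-manifold, possibly with boundary, that is not contained in a plane.
- **(M2)** $C_1^{-1}r^d\le\rho(B_r(x))\le C_1r^d$ for $x\in\mathcal M$ and $0<r\le1$.
- **(M3)** Any $x,y\in\mathcal M$ are joined by a path in $\mathcal M$ of diameter at most $C_2\|x-y\|$.
- **(M4)** $\mathcal E(B_r(x))\lesssim r^{2s+d}$ for $x\in\mathcal M$ and $r>0$.

For $s\in[1,2]$, we call $\rho$ *$s$-regular* if all four hold. Examples are the volume measures on closed connected $\mathcal C^s$ submanifolds, and on graphs of non-affine $\mathcal C^s$ functions over $[0,1]^d$. Non-affine Lipschitz graphs are $1$-regular. Assumption (M4) is the version for balls of the class $\mathcal A_s^\infty$ of Liao and Maggioni.

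A tree $\mathcal T$ is a sequence of nested Borel partitions $\Lambda_0=\{\mathcal M\},\Lambda_1,\dots$ of $\mathcal M$. A cell always carries its scale $j$.

**Definition 1.** A random tree is *padded* if, for some $\theta\ge2$:

- **(T1)** every $C\in\Lambda_j$ has diameter at most $\theta2^{-j}$ and contains a ball of radius $2^{-j}/\theta$;
- **(T2)** for every $x$ and $j$, the ball $B_{2^{-j}/\theta}(x)$ lies in a single cell of $\Lambda_j$ with probability at least $1/\theta$.

Cover trees grown from random data give padded trees (Section 2.6). Some assumption like (T2) is needed, since a tree that cuts the Z manifold exactly along its creases has no error at all. From now on $\mathcal T$ is padded. By (M2) and (T1), $\rho(C)\asymp2^{-jd}$ for $C\in\Lambda_j$, and $\#\Lambda_j\lesssim2^{jd}$.

A *proper subtree* $\widetilde{\mathcal T}$ contains the root and the parent of each of its other cells. We write $\#_j\widetilde{\mathcal T}$ for its number of cells at scale $j$. If it is finite, its *outer leaves*, the cells outside $\widetilde{\mathcal T}$ whose parents are in $\widetilde{\mathcal T}$, form a partition. Every cell outside $\widetilde{\mathcal T}$ lies in an outer leaf.

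### 2.2 Empirical adaptive GMRA

On each $C\in\Lambda_j$, let $\mathcal P_j$ be the projection onto the PCA plane of $C$, and put

$$\Delta_C^2=\int_C\|\mathcal P_jx-\mathcal P_{j+1}x\|^2\,d\rho .$$

Define $\widehat{\mathcal P}_j$ and $\widehat\Delta_C$ in the same way from $n$ samples independent of $\mathcal T$. An empty cell inherits the plane of its parent. By the triangle inequality,

$$\Delta_C\le2\,\mathcal E(C)^{1/2},\qquad\widehat\Delta_C\le2\,\widehat{\mathcal E}(C)^{1/2}.\tag{2}$$

A cell $C\in\Lambda_j$ is *selected* if

$$\widehat\Delta_C\ge2^{-j}\tau,\qquad \tau=\kappa\sqrt{(\log n)/n}.$$

Let $\widehat{\mathcal T}$ be the smallest proper subtree containing the selected cells, and $\widehat\Lambda$ its outer leaves. Adaptive GMRA projects each $C\in\widehat\Lambda$ onto its empirical PCA plane $\widehat L_C$. Its error, averaged over the samples and the tree, is

$$\mathrm{MSE}_n=\mathbb E\sum_{C\in\widehat\Lambda}\int_C\operatorname{dist}(x,\widehat L_C)^2\,d\rho\ \ge\ \mathbb E\,\mathcal E(\widehat\Lambda).$$

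Liao and Maggioni also discard cells with fewer than $d$ samples. This affects none of our arguments.

### 2.3 Saturation of tree approximation

The first result concerns every way of pruning the tree, including rules that know $\rho$.

**Theorem 2.** *Assume (M1) and (M2). There is $c>0$ with the following property. Let $\widetilde{\mathcal T}$ be any random finite proper subtree of $\mathcal T$, with outer leaves $\Lambda$. Put $R=\mathbb E\,\mathcal E(\Lambda)$ and $N_j=\mathbb E\,\#_j\widetilde{\mathcal T}$. Then for every $J\ge0$,*

$$\Big(R\sum_{j=0}^J2^{j(4-d)}N_j\Big)^{1/2}+2^{-J(d-1)}N_J\ \ge\ c.\tag{3}$$

**Corollary 3.** *Under the same assumptions, let $0\le a<d-1$ and $W_a=\sum_j2^{-aj}N_j$. Then*

$$R\gtrsim W_a^{-\max\left\{\frac4{d-a},\ \frac3{d-a-1}\right\}}.$$

The case $a=0$ counts cells, and $a=2$ gives the weighted complexity of Liao and Maggioni. The bound is sharp for every $a$. Uniform refinement of the S manifold to scale $J$ gives $R\lesssim2^{-4J}$ and $W_a\lesssim2^{J(d-a)}$. Refinement of the Z manifold along its creases gives $R\lesssim2^{-3J}$ and $W_a\lesssim2^{J(d-a-1)}$.

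Let $\mathcal T_\eta$ be the smallest proper subtree containing all $C\in\Lambda_j$, $j\ge0$, with $\Delta_C\ge2^{-j}\eta$. The class $\mathcal B_\sigma$ is defined by the bound

$$\sum_j2^{-2j}\#_j\mathcal T_\eta\lesssim\eta^{-p}\quad(\eta\to0),\qquad p=\frac{2(d-2)}{2\sigma+d-2},\tag{4}$$

required of all admissible trees, and so of the tree on which the algorithm runs.

**Corollary 4.** *Assume (M1), (M2) and $d\ge4$. If (4) holds for $\mathcal T$, even just in expectation, then*

$$\sigma\le\max\Big\{2,\ \frac{3(d-2)}{2(d-3)}\Big\}.$$

*Hence the exponent in (1) is at most $\max\{4/(d+2),\,3/d\}$.*

The last assertion is trivially true for $d=3$ as well.

### 2.4 The best-case rate of adaptive GMRA

Recall that

$$\gamma(s,d)=\begin{cases}\dfrac{s+2}{2s+d-2},&d\le4,\\[2ex]\dfrac{4}{d+4}\cdot\dfrac{2s+d}{2s+d-2},&d\ge4.\end{cases}$$

This is strictly decreasing in $s$, and $\gamma(2,d)=4/(d+2)$.

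**Theorem 5.** *Let $\rho$ be $s$-regular, $1\le s\le2$, and let $\kappa>0$. For all large $n$,*

$$\mathrm{MSE}_n\gtrsim\Big(\frac{\log n}{n}\Big)^{\gamma(s,d)},$$

*except that for $d=4$ and $s<2$ the right side is divided by $\sqrt{\log n}$.*

In the next theorem a graph carries the image of Lebesgue measure on $[0,1]^d$. The examples do not depend on $n$ or on the tree.

**Theorem 6.** *There is $\kappa_0(\theta,C_1,d)$ such that the following hold for $\kappa\ge\kappa_0$ and large $n$.*

1. *Every $2$-regular $\rho$ has $\mathrm{MSE}_n\asymp(\log n/n)^{4/(d+2)}$.*
2. *Let $d\in\{3,4\}$ and $1\le s<2$. There is an $s$-regular graph with $\mathrm{MSE}_n\lesssim(\log n/n)^{\gamma(s,d)}$, up to a factor $\log^2n$ when $(d,s)=(3,1)$.*
3. *Let $d\ge4$ and $1\le s<2$. For every $g\in\mathcal C^2([0,1]^d)$ and $\varepsilon>0$ there is $f$ with $\|f-g\|_{\mathcal C^s}\le\varepsilon$ whose graph is $s$-regular and has*
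$$\mathrm{MSE}_n\lesssim n^{-\gamma(s,d)}(\log n)^{O(1)}.$$

For $d=6$ the exponents compare as follows.

| | $s=1$ | $s=3/2$ | $s=2$ |
|---|---|---|---|
| Guaranteed by (1) with $\sigma=s$ | $1/3$ | $3/7$ | $1/2$ |
| Upper limit for (1) over all $\sigma$ | $1/2$ | $1/2$ | $1/2$ |
| Best exponent of the algorithm | $8/15$ | $18/35$ | $1/2$ |

In particular, the classes $\mathcal B_\sigma$ do not characterize the rates of adaptive GMRA. Liao and Maggioni suggest reading $\sigma$ off the slope of the MSE. For $d\ge6$, on the graphs of part 3, this returns an index that Corollary 4 excludes.

### 2.5 Connection to previous works

The analyses of Maggioni et al. (2016) and Liao and Maggioni (2016), and that of Liao et al. (2022) for regression, give upper bounds. The upper bound in Theorem 6(1) is the case $\sigma=2$ of (1), which we reprove under our assumptions. We know of no earlier lower bound for adaptive GMRA on a fixed manifold.

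Minimax rates for estimating manifolds of positive reach in Hausdorff distance are known (Aamari and Levrard, 2019; Divol, 2021). For $\mathcal C^2$ manifolds the squared error has exponent $4/d$. Minimax lower bounds concern all estimators on the worst manifold, while Theorem 5 concerns one estimator on all manifolds. Since $\gamma(s,d)<4/d$, adaptive GMRA reaches the exponent $4/d$ on no $s$-regular manifold.

Saturation is a classical theme for splines and moduli of smoothness (DeVore and Lorentz, 1993). Those results concern functions on a fixed domain. Theorem 2 has no parametrization to work with, so we replace line segments by connected sets obtained topologically. This follows the length–volume arguments of Derrick (1969) and Kinneberg (2016), and the curve families of Semmes (1996). The local errors we use are $L^2$ versions of the $\beta$ numbers of Jones (1990), and our comparison of planes is a variant of a standard argument of David and Semmes (1991).

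Thresholding on trees comes from Binev et al. (2005). The set of targets on which an estimator attains a given rate, its maxiset, was identified for wavelet thresholding by Cohen et al. (2001). Autin (2008) showed that keeping ancestors enlarges the maxiset. That mechanism is the closest precedent for Theorem 6(3). Our contribution is to find the largest gain it can produce on a manifold.

### 2.6 Construction of padded trees

A cover tree (Beygelzimer et al., 2006) maintains nested $2^{-j}$-separated nets $T_j$. Points are inserted one at a time and never leave a net. At all times, every inserted point is within $2^{1-j}$ of $T_j$.

**Proposition 7.** *Assume (M2), and grow a cover tree from an i.i.d. sequence with law $\rho$. Let $0<c_1\le1$. If each ball $B_{c_12^{-j}}(a)$, $a\in T_j$, lies in one cell of $\Lambda_j$, then (T2) holds at scale $j$ with $\theta=\theta(c_1,C_1,d)$. Moreover, a padded tree can be built from these nets.*

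The cells of Liao and Maggioni are designed to contain such balls. The proof, in Appendix C, uses the first-arrival argument familiar from padded decompositions of metric spaces (Gupta et al., 2003). We take trees to be infinite for convenience. Theorems 5 and 6 use the inner balls and (T2) only at scales with $2^{-jd}\gtrsim(\log n)/n$.

## 3. Analysis of arbitrary subtrees

### 3.1 Two geometric lemmas

The first lemma says that two planes which fit the same $d$-dimensional set are close.

**Lemma 8.** *For each $K\ge1$ there are $\epsilon\in(0,1)$ and $K'$, depending only on $K$ and $d$, with the following property. Let $\nu$ be a finite measure and $A$ a Borel set with $\operatorname{diam}A\le Kr$ and $\nu(A)\ge r^d/K$. Suppose that $\nu(U)\le K(\epsilon r)^d$ for all Borel $U\subset A$ of diameter at most $\epsilon r$. Then for all planes $L,L'$ and all $z\in\mathbb R^D$,*

$$|\operatorname{dist}(z,L)-\operatorname{dist}(z,L')|\le K'\Big(1+\frac{\operatorname{dist}(z,A)}r\Big)\Big(\frac1{r^d}\int_A\big[\operatorname{dist}(x,L)^2+\operatorname{dist}(x,L')^2\big]d\nu\Big)^{1/2}.$$

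The second provides a $(d-1)$-parameter family of connected sets, none of which is nearly flat.

**Lemma 9.** *Assume (M1). There are $c_0>0$ and a Lipschitz map $\pi:\mathcal M\to\mathbb R^{d-1}$ such that, for each $t\in[-\frac12,\frac12]^{d-1}$, the fiber $\pi^{-1}(t)$ contains a compact connected set $\Gamma_t$ with*

$$\max_{z\in\Gamma_t}\operatorname{dist}(z,L)\ge c_0\quad\text{for every plane }L.$$

Both are proved in Appendix A. We also use a simple observation. If sets $A_i$ have bounded overlap, and each lies in a single cell of a random partition $\Lambda$ with probability at least $1/(2\theta)$, then

$$\sum_i\mathcal E(A_i)\lesssim\mathbb E\,\mathcal E(\Lambda).\tag{5}$$

Indeed, whenever $A_i$ lies in one cell, the plane of that cell has error at least $\mathcal E(A_i)$ on $A_i$.

### 3.2 Proof of Theorem 2

**Step One: a deterministic covering.** Fix $r_0=\min\{c_0/2,1/(2\theta)\}$. Call a ball *intact* if it lies in a single cell of $\Lambda$ with probability at least $1/(2\theta)$. Define

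$$q(x)=\sup\{r\in[0,r_0]:B_r(x)\text{ is intact}\},\qquad r(x)=\max\{q(x),2^{-J}r_0\}.$$

A ball contained in an intact ball is intact, so $q$ and $r$ are $1$-Lipschitz.

By the Vitali covering lemma there are finitely many points $y_i$, with $r_i=r(y_i)$, such that the balls $B_{r_i/100}(y_i)$ are disjoint and the balls $b_i=B_{r_i/20}(y_i)$ cover $\mathcal M$. Put $B_i=B_{r_i/2}(y_i)$. On $B_i$ the function $r$ lies between $r_i/2$ and $3r_i/2$, so by (M2) the $B_i$ have bounded overlap. If $b_i$ meets $b_k$, then $r_k\le\frac{21}{19}r_i$ and $b_k\subset B_i\cap B_k$.

Let $L_i$ be the PCA plane of $B_i$, and set $\beta_i=(\mathcal E(B_i)/r_i^{d+2})^{1/2}\lesssim1$.

**Step Two: the planes must turn.** We claim that

$$\sum_ir_i^{d-1}\beta_i\gtrsim1.\tag{6}$$

If $b_i$ meets $b_k$, Lemma 8 with $A=b_k$ and $\nu=\rho$ gives

$$|\operatorname{dist}(z,L_i)-\operatorname{dist}(z,L_k)|\lesssim\beta_i+\beta_k\qquad(z\in\mathcal M).$$

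Fix $t$ and a ball $b_i$ meeting $\Gamma_t$. Choose $z\in\Gamma_t$ with $\operatorname{dist}(z,L_i)\ge c_0$, and a ball $b_k$ containing $z$. Since $L_k$ contains the mean of $B_k$, we have $\operatorname{dist}(z,L_k)\le r_k\le c_0/2$.

As $\Gamma_t$ is connected, $b_i$ and $b_k$ are joined by a chain of distinct balls that all meet $\Gamma_t$, with consecutive balls intersecting. Summing along the chain yields

$$\sum_{l:\ t\in\pi(b_l)}\beta_l\gtrsim1 .$$

Integrate over $t$. Since $\pi(b_l)$ has $(d-1)$-dimensional volume $O(r_l^{d-1})$, we obtain (6).

**Step Three: small balls require cells.** For $0\le j\le J$, let $I_j$ be the set of $i$ with $2^{-j}r_0\le r_i<2^{1-j}r_0$. We claim that $\#I_j\lesssim N_j$.

A cell of scale $j$ contains $O(1)$ of the points $y_i$, $i\in I_j$. This settles $j=0$, since $N_0=1$.

Let $j\ge1$ and $i\in I_j$. The ball of radius $2^{1-j}r_0$ about $y_i$ is not intact, and its radius is at most $2^{-j}/\theta$. By (T2), with probability at least $1/(2\theta)$ it lies in one cell of $\Lambda_j$ but in no single cell of $\Lambda$. That cell of $\Lambda_j$ then belongs to $\widetilde{\mathcal T}$. Summing these probabilities over $i\in I_j$ proves the claim.

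**Step Four: conclusion.** If $r_i>2^{-J}r_0$, then $r_i=q(y_i)$ and $B_i$ is intact. By (5), these balls satisfy $\sum\mathcal E(B_i)\lesssim R$. By the Cauchy–Schwarz inequality and Step Three, their contribution to (6) is

$$\sum r_i^{(d-4)/2}\mathcal E(B_i)^{1/2}\lesssim\Big(R\sum_{j\le J}2^{j(4-d)}N_j\Big)^{1/2}.$$

The remaining indices lie in $I_J$ and contribute $O(2^{-J(d-1)}N_J)$. ∎

### 3.3 Proofs of the corollaries

**Proof of Corollary 3.** Put $b=d-a>1$ and $W=W_a\ge1$, which we may assume finite. Then $N_j\lesssim\min\{2^{jd},2^{aj}W\}$. Choose $J$ with $2^J\asymp W^{1/(b-1)}$, large enough that the last term in (3) is at most $c/2$.

If $b=4$, the sum in (3) is at most $W$. Otherwise it is bounded by a multiple of

$$\sum_{j\le J}\min\{2^{4j},2^{j(4-b)}W\}\lesssim\begin{cases}W^{4/b},&b>4,\\ W^{3/(b-1)},&b<4.\end{cases}$$

In each case (3) gives the result. ∎

For any finite proper subtree $\widetilde{\mathcal T}$ with outer leaves $\Lambda$, and any $J\ge1$,

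$$\mathcal E(\Lambda)^{1/2}\le\mathcal E(\Lambda_J)^{1/2}+\sum_{j<J}\Big(\sum_{C\in\Lambda_j\setminus\widetilde{\mathcal T}}\Delta_C^2\Big)^{1/2}.\tag{7}$$

To see this, remove the cells of scale at least $J$ from $\widetilde{\mathcal T}$, which only coarsens $\Lambda$. Then write the difference between the resulting projection and $\mathcal P_J$ as a telescoping sum over scales. The same inequality holds with hats.

**Proof of Corollary 4.** The tree $\mathcal T_\eta$ is finite by (2). Grouping cells according to the dyadic size of $2^j\Delta_C$ and using (4) gives

$$\mathbb E\sum_{C\notin\mathcal T_\eta}\Delta_C^2\lesssim\sum_{\ell\ge0}(2^{-\ell}\eta)^2(2^{-\ell-1}\eta)^{-p}\lesssim\eta^{2-p}.$$

Apply (7) with $2^{-J}\asymp\eta$, noting that $\mathcal E(\Lambda_J)\lesssim2^{-2J}$. The subtree $\mathcal T_\eta$ then has $R\lesssim\eta^{2-p}\log(1/\eta)$ and $W_2\lesssim\eta^{-p}$. Letting $\eta\to0$ in Corollary 3 gives

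$$\frac{2\sigma}{d-2}=\frac{2-p}p\le\max\Big\{\frac4{d-2},\frac3{d-3}\Big\}.\qquad∎$$

## 4. Performance analysis of adaptive GMRA

Throughout this section

$$w=\tau^{2/(2s+d-2)},\qquad\text{so that}\qquad w^2\tau^2=w^{2s+d}.$$

This is the width of the smallest $\mathcal C^s$ bump that can be selected. The exponent $\gamma$ for $d\ge4$ comes from a balance: $m$ such bumps add error $mw^{2s+d}$, and the roughly $m$ cells they create leave error $m^{-4/d}$.

### 4.1 The lower bound

We need two more lemmas, proved in Appendices A and B. The first says that the error of a ball is still visible at a slightly finer scale.

**Lemma 10.** *Assume (M2) and (M3), and fix $\delta\in(0,1)$. For $x\in\mathcal M$ and $0<r\le2\theta$ there is $y\in B_{C_2r}(x)$ with $\mathcal E(B_{\delta r}(y))\gtrsim\mathcal E(B_r(x))$.*

Given $c_*>0$, call a pair $(x,j)$ *significant* if

$$\mathcal E\big(B_{2\theta2^{-j}}(x)\big)\ge c_*2^{-2j}\tau^2 .$$

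This notion is deterministic.

**Lemma 11.** *If $c_*$ is small enough, the following event $\Omega_0$ has probability $1-O(n^{-2})$: every selected cell, of any scale $j$, lies in $B_{2\theta2^{-j}}(x)$ for some significant pair $(x,j)$.*

**Proof of Theorem 5.** By (M4), significant pairs have $2^{-j}\gtrsim w$. Fix $J$ with $2^{-J}\asymp w$ such that all of them have $j<J$. Since $s\ge1$, we have $2^{Jd}\lesssim\tau^{-2}\lesssim n$. For large $n$ the pairs $(x,0)$ are significant, because $\mathcal E(\mathcal M)>0$.

Put $K=4\theta(C_2+1)$. Call a significant pair $(x,j)$ *terminal* if no significant pair $(x',j')$ has $j'>j$ and $\|x-x'\|\le K2^{-j}$. Let $\mathcal F$ be a maximal family of terminal pairs in which points of the same scale $j$ are more than $K2^{-j}$ apart. Put $m=\#\mathcal F\ge1$. This family has two properties.

- The balls $B_{K2^{-j}/2}(x)$, $(x,j)\in\mathcal F$, are disjoint. For different scales this follows from terminality.
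- Every significant $(x,j)$ has a point of $\mathcal F$ within distance $3K2^{-j}$. Indeed, passing repeatedly to finer significant pairs reaches a terminal pair within $2K2^{-j}$, and then maximality applies.

**Step One: the size of the tree.** Each cell of $\widehat{\mathcal T}$ of scale $j\ge1$ contains a selected cell. On $\Omega_0$ it therefore has $j<J$ and lies within $O(2^{-j})$ of one of the $m$ points of $\mathcal F$. Hence $N_j=\mathbb E\,\#_j\widehat{\mathcal T}$ satisfies

$$N_j\lesssim\min\{2^{jd},m\}\quad(j\le J),\qquad N_J\lesssim2^{Jd}n^{-2}.$$

The last term in (3) tends to zero. With $R=\mathbb E\,\mathcal E(\widehat\Lambda)$, Theorem 2 gives

$$R\,S\gtrsim1,\qquad S=\sum_{j\le J}2^{j(4-d)}\min\{2^{jd},m\}.\tag{8}$$

**Step Two: each terminal pair leaves an error.** Let $(x,j)\in\mathcal F$. Lemma 10 provides a ball $B'=B_{2^{-j-1}/\theta}(y)$ with $\|y-x\|\le2\theta C_22^{-j}$ and

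$$\mathcal E(B')\gtrsim2^{-2j}\tau^2\gtrsim w^{2s+d}.$$

These balls are disjoint, since $B'\subset B_{K2^{-j}/2}(x)$.

For large $n$, with probability at least $1/(2\theta)$, the event $\Omega_0$ holds and $B'$ lies in one cell $C\in\Lambda_{j+1}$. In that case $C\notin\widehat{\mathcal T}$. Otherwise $C$ would contain a selected cell, and there would be a significant pair $(x',j')$ with $j'>j$ and

$$\|x'-x\|\le2\theta2^{-j'}+\theta2^{-j-1}+2\theta C_22^{-j}\le K2^{-j},$$

contradicting terminality. So $B'$ lies in one cell of $\widehat\Lambda$, and (5) gives

$$R\gtrsim m\,w^{2s+d}.\tag{9}$$

**Step Three: eliminating $m$.** In all cases $S\lesssim2^{4J}$, so $R\gtrsim w^4$. This is the assertion for $s=2$. For $s<2$ we combine (8) and (9).

- If $d\ge5$, then $S\lesssim m^{4/d}$. Hence $R^{1+d/4}\gtrsim w^{2s+d}$, that is, $R\gtrsim w^{4(2s+d)/(d+4)}$.
- If $d=4$, then $S\lesssim m\log n$. Hence $R^2\gtrsim w^{2s+4}/\log n$.
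- If $d=3$, then $S\lesssim m/w$. Hence $R^2\gtrsim w^{2s+4}$.

Since $\mathrm{MSE}_n\ge R$ and $w\asymp(\log n/n)^{1/(2s+d-2)}$, the theorem follows. ∎

### 4.2 Upper bounds: smooth manifolds and creases

The next lemma, proved in Appendix B, reduces the MSE to the training error.

**Lemma 12.** *Assume (M2). There are $K_1$ and $\kappa_0\ge\sqrt{K_1}$, depending only on $\theta,C_1,d$, such that the following hold for $\kappa\ge\kappa_0$ and large $n$. Let $J_n$ be the largest $j$ with $2^{-jd}\ge K_1(\log n)/n$.*

1. *On an event $\Omega_1$ of probability $1-O(n^{-2})$, every $C\in\Lambda_j$ with $j\le J_n$ has $\widehat\rho(C)\asymp2^{-jd}$. On this event Lemma 8 applies, with a fixed $K$, to $\nu=\widehat\rho$, $A=C$ and $r=2^{-j}$.*
2. *$\mathrm{MSE}_n\lesssim\mathbb E\,\widehat{\mathcal E}(\widehat\Lambda)+\mathbb E\,\mathcal E(\Lambda_{J_n})+n^{-2}$.*

If a partition $\Lambda$ depends only on $\mathcal T$, then using its population planes on the sample shows that

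$$\mathbb E\,\widehat{\mathcal E}(\Lambda)\le\mathbb E\,\mathcal E(\Lambda).\tag{10}$$

**Proof of Theorem 6, parts 1 and 2.** Suppose that $\rho$ is $s$-regular, and that the number of cells in $\Lambda_j$ not contained in a plane is

$$O\big(2^{j(d-2+s)}\big).\tag{11}$$

Let $J$ be the largest scale with $2^{-J}\ge w$. Since $w^d\ge\tau^2$, we have $J\le J_n$. By (M4) and (11),

$$\mathcal E(\Lambda_{J_n})\le\mathcal E(\Lambda_J)\lesssim w^{-(d-2+s)}w^{2s+d}=w^{s+2}.$$

A cell contained in a plane has $\widehat\Delta_C=0$ by (2). Any other cell outside $\widehat{\mathcal T}$ has $\widehat\Delta_C<2^{-j}\tau$. The empirical form of (7), together with (10), gives

$$\mathbb E\,\widehat{\mathcal E}(\widehat\Lambda)\lesssim w^{s+2}+\tau^2\Big(\sum_{j<J}2^{j(d+s-4)/2}\Big)^2 .$$

If $d+s>4$, the last term is $O(\tau^2w^{4-d-s})=O(w^{s+2})$. If $(d,s)=(3,1)$, it is $O(w^3\log^2n)$. Lemma 12 transfers these bounds to $\mathrm{MSE}_n$.

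For $s=2$, condition (11) always holds. With Theorem 5, this proves part 1.

For part 2, take the graph of $u\mapsto F(u_1)$. When $s=1$, let $F(u_1)=|u_1-\frac12|$. When $1<s<2$, let $F'$ be the distribution function of the natural measure on a self-similar Cantor set of dimension $s-1$ in $[0,1]$. Then $F\in\mathcal C^s$. In both cases $F$ is locally affine off a set whose $t$-neighborhood has length $O(t^{2-s})$. This gives (11). ∎

### 4.3 Upper bounds: bumps that force refinement

We now prove Theorem 6(3). We add successive generations of bumps to $g$. Each generation is placed so that it forces the refinement needed to resolve $g$ and all earlier generations.

**Step One: the construction.** Put $\alpha=1/(d+4)$ and

$$w_k=(k!)^{-6},\qquad h_k=k^{-2}w_k^s,\qquad e_k=h_k^2w_k^d,\qquad r_{ik}=k^3w_i(e_k/e_i)^\alpha\quad(1\le i<k).$$

A bump of generation $k$ will have width $w_k$, height of order $h_k$, and squared $L^2$ norm of order $e_k$. We have

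$$k^2w_k\le r_{ik}\le w_i.\tag{12}$$

The upper bound follows from $e_k/e_i\le k^{-6(2s+d)}$ and $(2s+d)\alpha\ge\frac12$. The lower bound follows from

$$\frac{r_{ik}}{w_k}=k^3\Big(\frac{h_kw_k^{-2}}{h_iw_i^{-2}}\Big)^{2\alpha}\ge k^{3-4\alpha}.$$

We define families $\mathcal Z_k$ of cubes from the grid of side $w_k$ in $[0,1]^d$. Write $U_k$ for the union of $\mathcal Z_k$, and $m_k=\#\mathcal Z_k$. Start with $\mathcal Z_1=\{[0,1]^d\}$. For $k\ge2$, consider the $1$-Lipschitz function

$$\zeta_k(u)=\min_{i<k}\big(r_{ik}+\operatorname{dist}(u,U_i)\big)\le1 .$$

Apply the Vitali lemma to the balls of radius $\zeta_k(u)/(10k)$. It gives a set $Y_k\subset[0,1]^d$ of at most $O(k^d\int_{[0,1]^d}\zeta_k^{-d})$ points, such that each $u$ is within $\zeta_k(u)/k$ of $Y_k$. Form $\mathcal Z_k$ by taking, for each point of $Y_k$, one grid cube containing it.

For $Q\in\mathcal Z_i$, (12) gives

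$$\int_{[0,1]^d}\big(r_{ik}+\operatorname{dist}(u,Q)\big)^{-d}du\lesssim(w_i/r_{ik})^d+\log(2/w_i)\lesssim k^2(w_i/r_{ik})^d .$$

Therefore $M_k=m_ke_k^{d\alpha}$ satisfies $M_k\lesssim k^{2-2d}\sum_{i<k}M_i$. Since $\sum_k k^{2-2d}<\infty$, the partial sums of the $M_i$ are bounded. Hence $M_k\lesssim k^{2-2d}$, and

$$\sum_kM_k^{1/2}<\infty,\qquad m_ke_k=M_ke_k^{4\alpha}.\tag{13}$$

Fix $\phi\in\mathcal C_c^\infty((-\frac12,\frac12)^d)$ with $\phi(v)=\|v\|^2$ on $[-\frac14,\frac14]^d$. Let $z_Q$ be the center of $Q$, and define

$$f=\sum_{k\ge1}f_k,\qquad f_1=g,\qquad f_k(u)=\varepsilon'h_k\sum_{Q\in\mathcal Z_k}\phi\Big(\frac{u-z_Q}{w_k}\Big)\quad(k\ge2).$$

For $k\ge2$ we have $\|f_k\|_{\mathcal C^s}\lesssim\varepsilon'k^{-2}$. So $\|f-g\|_{\mathcal C^s}\le\varepsilon$ for a small fixed $\varepsilon'>0$.

Also $\|f_k\|_\infty\lesssim h_k$ and $\|D^2f_k\|_\infty\lesssim h_kw_k^{-2}$. The ratios of consecutive terms of $h_k$ tend to zero. Because $s<2$, those of $h_kw_k^{-2}$ tend to infinity. Consequently, as $k\to\infty$,

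$$\sum_{i>k}\|f_i\|_\infty=o(h_k),\qquad\sum_{i<k}\|D^2f_i\|_\infty=o(h_kw_k^{-2}).\tag{14}$$

In particular $f$ is not affine, and its graph is $s$-regular. We identify subsets of the graph with their projections to $[0,1]^d$.

**Step Two: the bumps define a good partition.** Let $j_k$ be the first scale with $\theta2^{-j_k}\le w_k/4$. For $Q\in\mathcal Z_k$, let $C_Q\in\Lambda_{j_k}$ be the cell containing $z_Q$. Let $\mathcal T^{(k)}$ be the smallest proper subtree containing all these cells, and $\Lambda^{(k)}$ its outer leaves.

We claim that for large $k$, a leaf $C\in\Lambda^{(k)}$ of scale $j$ that meets $U_i$, $i<k$, has $2^{-j}<r_{ik}$. Suppose instead that $2^{-j}\ge r_{ik}$. By (T1) and the Lipschitz continuity of $f$, the cell $C$ contains all points of $[0,1]^d$ within $c'2^{-j}$ of some $u$, where $c'>0$ is a constant. Moreover $\zeta_k(u)\le(1+\theta)2^{-j}$. By the choice of $Y_k$ and (12), some $Q\in\mathcal Z_k$ has

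$$\|z_Q-u\|\le\Big(\frac{1+\theta}k+\frac{\sqrt d}{k^2}\Big)2^{-j}.$$

For large $k$, this places $z_Q$ in $C$. Also $j\le j_k$ by (12). Thus $C\in\mathcal T^{(k)}$, a contradiction.

On each leaf, approximate $f_i$ by an affine Taylor polynomial if $i<k$ and the leaf meets $U_i$, and by zero otherwise. For $i<k$, the leaves meeting $U_i$ have diameter $O(r_{ik})$, and by (12) their total measure is $O(m_iw_i^d)$. Using (13), we obtain

$$\mathcal E(\Lambda^{(k)})^{1/2}\lesssim\sum_{i<k}(m_ie_i)^{1/2}\Big(\frac{r_{ik}}{w_i}\Big)^2+\sum_{i\ge k}(m_ie_i)^{1/2}\lesssim k^6e_k^{2\alpha}.\tag{15}$$

**Step Three: the algorithm finds the bumps.** Let $k=k(n)$ be the largest integer with

$$h_kw_k^{d/2-1}\ge k\tau.\tag{16}$$

Then $k\to\infty$ and $w_k^d\ge k^2\tau^2$. So for each fixed $\ell$, we have $j_k+\ell\le J_n$ when $n$ is large. We show that for large $n$, on $\Omega_1$, every $C_Q$ with $Q\in\mathcal Z_k$ belongs to $\widehat{\mathcal T}$.

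First, $C_Q$ is not nearly flat. Write a plane in $\mathbb R^{d+1}$ as $\{(u,y):a\cdot u+by=t\}$ with $\|a\|^2+b^2=1$. Let $\delta$ be the supremum of the distance to this plane over $C_Q$. By (14), on $C_Q$,

$$f(u)=\lambda(u)+\varepsilon'h_kw_k^{-2}\|u-z_Q\|^2+o(h_k),$$

where $\lambda$ is affine with bounded gradient. The quadratic polynomial

$$a\cdot u+b\lambda(u)+b\varepsilon'h_kw_k^{-2}\|u-z_Q\|^2-t$$

is thus bounded in absolute value by $\delta+o(h_k)$ on a ball of radius $\asymp w_k$ inside $Q$. Equivalence of norms on quadratic polynomials gives

$$|b|h_k+\|a+b\nabla\lambda\|\,w_k\lesssim\delta+o(h_k).$$

The left side is $\gtrsim h_k$, because $w_k\ge h_k$. Hence, for large $k$ and every plane,

$$\delta\gtrsim h_k.\tag{17}$$

Now suppose that $C_Q\notin\widehat{\mathcal T}$, and let $\widehat L$ be its empirical plane. Fix $\ell\ge1$ and a descendant $C'$ of $C_Q$ at scale $j_k+\ell$. Below, implied constants do not depend on $\ell$, and $o(1)$ refers to $n\to\infty$ with $\ell$ fixed. By Taylor's theorem and (14), all of $C'$ is within

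$$\delta'\lesssim(4^{-\ell}+o(1))h_k$$

of some plane $L$. Neither $C_Q$ nor any of its descendants is selected. Telescoping from $C_Q$ down to $C'$ therefore gives

$$\Big(\int_{C'}\operatorname{dist}(x,\widehat L)^2d\widehat\rho\Big)^{1/2}\le\widehat{\mathcal E}(C')^{1/2}+2^{1-j_k}\tau\le\delta'\widehat\rho(C')^{1/2}+2^{1-j_k}\tau .$$

Apply Lemma 8 to $L$ and $\widehat L$ on $C'$ with $\nu=\widehat\rho$, as Lemma 12 allows, and then use (16):

$$\sup_{z\in C'}\operatorname{dist}(z,\widehat L)\lesssim\delta'+2^{\ell d/2}w_k^{1-d/2}\tau\lesssim(4^{-\ell}+o(1))h_k .$$

This holds for all $C'$, and hence on all of $C_Q$. Taking $\ell$ large and then $n$ large contradicts (17).

**Step Four: conclusion.** On $\Omega_1$, the partition $\widehat\Lambda$ refines $\Lambda^{(k)}$. So does $\Lambda_{J_n}$. Lemma 12, (10) and (15) give

$$\mathrm{MSE}_n\lesssim k^{12}w_k^{4(2s+d)/(d+4)}+n^{-2}.$$

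Since (16) fails for $k+1$, we have $w_k=(k+1)^6w_{k+1}\le(k+1)^9w$. Also $k\lesssim\log n$. Therefore $\mathrm{MSE}_n\lesssim n^{-\gamma(s,d)}(\log n)^{O(1)}$. ∎

## 5. Discussions and extensions

**The manifold assumption.** Connectedness alone does not suffice for Theorem 2. Take two $d$-cubes in $\mathbb R^{2d}$ that lie in orthogonal planes and share a vertex. Only $O(1)$ cells per scale are not flat, so $O(J)$ cells give error $O(2^{-J(d+2)})$. This violates Corollary 3. The theorem needs the $(d-1)$-parameter family of connections that Lemma 9 supplies.

**Assumptions that are not used.** No proof above uses the spectral gap or the quasi-orthogonality condition of Liao and Maggioni. Theorem 6 uses (T2) only for the lower bound in part 1.

**What remains open.** For $s<2$ we determine the best exponent, but in general not the best power of $\log n$. Theorems 5 and 6 concern noiseless data and the threshold $2^{-j}\tau$. Theorem 2 applies to every pruning rule, so it may serve as the starting point for other thresholds.

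## Appendix A. Geometric lemmas

**Proof of Lemma 8.** Let $\delta^2$ be $2Kr^{-d}$ times the integral in the statement. By Markov's inequality, the set $A'\subset A$ of points within $\delta$ of both planes has $\nu(A')\ge r^d/(2K)$.

The points of $A$ within $\epsilon r/4$ of an affine subspace of dimension less than $d$ can be covered by $O(\epsilon^{1-d})$ sets of diameter at most $\epsilon r$. They therefore have measure $O(\epsilon r^d)$, which is less than $r^d/(2K)$ for small $\epsilon$. So we can choose $y_0,\dots,y_d\in A'$ successively, each at distance more than $\epsilon r/4$ from the affine hull of its predecessors. The matrix with columns $y_i-y_0$ has columns of length at most $Kr$ and $d$-dimensional volume at least $(\epsilon r/4)^d$. Its least singular value is thus $\gtrsim r$.

Fix a small $c''>0$. If $\delta\ge c''r$, then both distances in the statement are at most $\|z-y_0\|+\delta$, and the assertion follows.

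If $\delta<c''r$, the projections $y_i'$ of the $y_i$ onto $L$ form an affine basis of $L$, again with least singular value $\gtrsim r$. The projection of $z$ onto $L$ is then $\sum t_iy_i'$, with $\sum t_i=1$ and $\sum|t_i|\lesssim1+\|z-y_0\|/r$. Each $y_i'$ is within $2\delta$ of $L'$, so

$$\operatorname{dist}(z,L')\le\operatorname{dist}(z,L)+2\delta\sum|t_i| .$$

Exchanging $L$ and $L'$ completes the proof. ∎

**Proof of Lemma 9.** We use the following theorem of Browder (1960); see also Solan and Solan (2021, Theorem 1.1). If $Q$ is a closed cube and $G:Q\times[0,1]\to Q$ is continuous, then $\{(v,u):G(v,u)=v\}$ has a connected component whose projection to the second factor is all of $[0,1]$.

The interior of $\mathcal M$ is connected and dense, so it contains $d+2$ affinely independent points $p_0,\dots,p_{d+1}$. By compactness, there is $c_0>0$ such that every plane is at distance at least $2c_0$ from one of them.

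The homeomorphisms of a connected manifold of dimension at least two act transitively on ordered tuples of distinct interior points. Put $Q=[-1,1]^{d-1}$. By moving a coordinate box, we obtain a continuous injection $\psi:Q\times[0,1]\to\mathcal M$ such that $\psi(\{0\}\times[0,1])$ contains all the $p_i$. After shrinking the first factor, we may assume that

$$\|\psi(v,u)-\psi(0,u)\|\le c_0\quad\text{for all }(v,u).$$

The map $\psi(v,u)\mapsto v$ is continuous on the compact image of $\psi$. By the Weierstrass theorem there is a polynomial map $\pi:\mathbb R^D\to\mathbb R^{d-1}$ with $\|\pi(\psi(v,u))-v\|_\infty\le\frac14$. It is Lipschitz on $\mathcal M$.

For $\|t\|_\infty\le\frac12$, the map $G(v,u)=v-\pi(\psi(v,u))+t$ takes values in $Q$. Let $\Gamma_t$ be the image under $\psi$ of the component given by Browder's theorem. It is compact and connected, lies in $\pi^{-1}(t)$, and passes within $c_0$ of every $p_i$. ∎

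**Proof of Lemma 10.** Cover $B_{C_2r}(x)$ by $O(1)$ balls $b_i$ of radius $\delta r/3$ centered in it, with $b_0$ centered at $x$. Let $B_i$ be the concentric balls of radius $\delta r$. Let $L_i$ be their PCA planes, and put $e=\max_i\mathcal E(B_i)$.

If $b_i$ meets $b_k$, then $b_k\subset B_i\cap B_k$. Lemma 8 gives

$$|\operatorname{dist}(z,L_i)-\operatorname{dist}(z,L_k)|\lesssim(e/r^d)^{1/2}\qquad(z\in B_r(x)).$$

Let $z\in b_i\cap B_r(x)$. By (M3), a path in $B_{C_2r}(x)$ joins $x$ to $z$, so a chain of $O(1)$ intersecting balls joins $b_0$ to $b_i$. Hence

$$\operatorname{dist}(z,L_0)\le\operatorname{dist}(z,L_i)+O\big((e/r^d)^{1/2}\big).$$

Squaring, integrating and summing over $i$ gives $\mathcal E(B_r(x))\lesssim e$. ∎

## Appendix B. Stochastic estimates

**Proof of Lemma 11.** With probability $1-O(n^{2-3d})$, no two samples are within $\theta n^{-3}$ of each other. In that case (2) shows that no cell with $2^{-j}\le n^{-3}$ is selected.

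At each coarser scale, fix a deterministic maximal $\theta2^{-j}$-separated subset of $\mathcal M$. Every cell of scale $j$ lies in $B=B_{2\theta2^{-j}}(x)$ for one of these points $x$. There are $O(n^{3d})$ such pairs $(x,j)$ in all.

Suppose that $(x,j)$ is not significant, and let $L$ be the PCA plane of $B$. The independent variables

$$\xi_i=\frac{\operatorname{dist}(x_i,L)^2\,\mathbf 1_B(x_i)}{16\theta^22^{-2j}}$$

lie in $[0,1]$. Their sum has mean at most $4c_*t$, where $t=\kappa^2(\log n)/(64\theta^2)$. By (2), a selected cell of scale $j$ inside $B$ forces $\sum\xi_i\ge t$. Chernoff's bound shows that this has probability at most $(4ec_*)^t$, which is at most $n^{-3d-2}$ for small $c_*$. A union bound finishes the proof. ∎

**Proof of Lemma 12.** Let $\Omega_1$ be the event that $\frac12\rho(C)\le\widehat\rho(C)\le\frac32\rho(C)$ for all cells with $2^{-jd}\ge K_0(\log n)/n$. Condition on $\mathcal T$. For large $K_0$, Chernoff's bound and a union bound over $O(n)$ cells give $\mathbb P(\Omega_1^c)=O(n^{-2})$.

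A set of diameter at most $t\le1$ meets $O(1)$ cells of the scale with $t/2<2^{-j}\le t$. On $\Omega_1$ it therefore has empirical measure $O(t^d)$, provided that $t^d\ge2^dK_0(\log n)/n$. The implied constant depends only on $\theta,C_1,d$. This fixes $K$, and then $\epsilon$, in Lemma 8. Part 1 follows with $K_1=(2/\epsilon)^dK_0$.

By (2) and (T1), a selected cell has $\widehat\rho(C)\ge\tau^2/(4\theta^2)$. On $\Omega_1$, cells of scale at least $J_n$ have $\widehat\rho(C)\lesssim K_1(\log n)/n$. For large $\kappa_0$ none of them is selected, so $\Lambda_{J_n}$ refines $\widehat\Lambda$.

Let $C\in\Lambda_{J_n}$. Let $L$ be its population PCA plane, and $\widehat L$ the empirical plane of the leaf containing it. Lemma 8 with $\nu=\widehat\rho$, squared and integrated over $z\in C$, gives

$$\int_C\operatorname{dist}(z,\widehat L)^2d\rho\lesssim\mathcal E(C)+\int_C\big[\operatorname{dist}(x,L)^2+\operatorname{dist}(x,\widehat L)^2\big]d\widehat\rho .$$

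Sum over $C$ and take expectations. The terms involving $L$ contribute $O(\mathbb E\,\mathcal E(\Lambda_{J_n}))$, and those involving $\widehat L$ contribute $O(\mathbb E\,\widehat{\mathcal E}(\widehat\Lambda))$. Off $\Omega_1$, the error is at most $(\operatorname{diam}\mathcal M)^2$. ∎

## Appendix C. Tree construction

**Proof of Proposition 7.** Fix $x$ and $j\ge0$, and let $a$ be the first point of the sequence that falls in $B_{3\cdot2^{-j}}(x)$. By (M2), with probability bounded below in terms of $c_1,C_1,d$, it falls in $B_{c_12^{-j}/2}(x)$.

In that case all earlier points are more than $2^{1-j}$ away from $a$. The covering property forces $a$ into $T_j$ when it is inserted. Then

$$B_{c_12^{-j}/2}(x)\subset B_{c_12^{-j}}(a)$$

lies in one cell, which is (T2). The argument also applies to a tree grown from $n$ points, at scales with $n2^{-jd}\gtrsim1$, because $a$ then exists with probability bounded below.

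For existence we use Theorem 2.2 of Hytönen and Kairema (2012). Suppose that a geometrically doubling metric space has, for each $k$, a $\delta^k$-separated set that comes within less than $A\delta^k$ of every point, where $12A\delta\le1$. Then there are nested Borel partitions whose cells contain the open balls of radius $\delta^k/3$ about these points, and lie in the concentric balls of radius $2A\delta^k$.

The sample is almost surely dense in $\mathcal M$, so the nets $T_{5k}$ satisfy these hypotheses with $\delta=2^{-5}$ and $A=5/2$. Use the $k$-th partition at the scales $5k,\dots,5k+4$, and set $\Lambda_0=\{\mathcal M\}$. Then (T1) holds for large $\theta$. The first part of the proof, with $c_1=1/4$, gives (T2) at the scales $5k$, and hence at all scales. ∎
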